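# Variance Reduction Needs Sample Reuse: Tight Bounds for Single-Query Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mean-squared smoothness, variance-reduced methods find an $\epsilon$-stationary point of a nonconvex function with $O(\epsilon^{-3})$ stochastic gradients, whereas SGD uses $O(\epsilon^{-4})$. All of these methods evaluate one sample at two points. Arjevani et al. asked whether the faster rate is possible with one query per sample. We show that it is not: every randomized single-query algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ queries, so SGD is optimal up to a universal constant. The bound holds even if the noise is additive, bounded and independent of the query, and exact function values are available. We also determine the complexity when at most $B$ samples may be reused. It stays at $\epsilon^{-4}$ until $B\asymp\epsilon^{-2}$, then decreases as $\epsilon^{-6}/B$, and reaches $\epsilon^{-3}$ only at $B\asymp\epsilon^{-3}$. A hybrid stochastic gradient method attains the entire trade-off.

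## 1 Introduction

Finding a point with small gradient is the standard goal in the theory of nonconvex learning. Suppose that the objective has an $L$-Lipschitz gradient and initial gap $\Delta$, and that the stochastic gradients have variance $\sigma^2$. Stochastic gradient descent (SGD) then reaches expected gradient norm $\epsilon$ with $O(\Delta L\sigma^2\epsilon^{-4})$ samples [10].

Variance reduction improves this rate when the stochastic gradient is itself Lipschitz in mean square, a condition called mean-squared smoothness (MSS). The recursive estimator of [11] tracks the gradient by accumulating differences $g(x',z)-g(x,z)$, in which most of the noise cancels. Using such differences, SPIDER [7], SNVRG [14], STORM [5] and the hybrid method of [12] achieve the rate $\epsilon^{-3}$, in some cases up to logarithms. They therefore use two resources that SGD does not: the MSS condition, and a second query to the same sample. The second resource is unavailable when every gradient comes from a new measurement whose randomness the learner cannot reproduce.

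**Table 1. Comparison with existing complexity bounds**

| Works | Algorithms | Reused samples | MSS? | Bound |
|---|---|---|---|---|
| [10] | SGD | none | not needed | $O(\epsilon^{-4})$ |
| [7], [12] | variance-reduced | unlimited | ✓ | $O(\epsilon^{-3})$ |
| [1] | all | unlimited | ✗ | $\Omega(\epsilon^{-4})$ |
| [1] | all | none or unlimited | ✓ | $\Omega(\epsilon^{-3})$ |
| Theorem 1 | all | none | ✓ | $\Theta(\epsilon^{-4})$ |
| Theorem 2 | all | $\epsilon^{-2}\lesssim B\lesssim\epsilon^{-3}$ | ✓ | $\Theta(\epsilon^{-6}/B)$ |

*Note:* "MSS?" records whether the oracle is mean-squared smooth. The dependence on $\Delta,L,\sigma$ is suppressed.

Lower bounds for this problem build on the randomly rotated chains of Carmon et al. [3], which reveal hidden directions one at a time. Arjevani et al. [1] made these chains probabilistic and proved the bounds $\Omega(\epsilon^{-4})$ without MSS and $\Omega(\epsilon^{-3})$ with it. In their concluding discussion they ask whether $\epsilon^{-3}$ is attainable under MSS with one query per sample, or whether SGD is optimal in that model. Drori and Shamir [6] prove $\Omega(\epsilon^{-4})$ bounds for SGD-type methods, but not for arbitrary algorithms. Single-query methods do reach $\epsilon^{-3.5}$ when the Hessian is Lipschitz [4, 8]. More recent lower bounds treat unbounded variance [9] and function-value oracles [13]. To our knowledge, the single-query question has remained open.

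There are two obstacles. First, the noise in [1] is attached to the current link of the chain, so it changes quickly with the query. Enforcing MSS then shortens the chain by a factor $\sigma/\epsilon$. Second, if one uses isotropic noise that does not depend on the query, every answer is weakly correlated with the next hidden direction. In an ordinary chain, an algorithm can rescale such a weak estimate and pass the link early.

We construct a chain on which rescaling does not help. Its next link is visible only near the span of the hidden directions, and a rescaled weak estimate lies far from that span. Passing a link therefore requires a constant correlation with the current direction, which costs $\Omega(\sigma^2/\epsilon^2)$ queries. Our contributions are the following.

1. We prove that the single-query complexity under MSS is $\Theta(\Delta L\sigma^2\epsilon^{-4})$, which answers the question of [1]. The hard oracle is $\nabla F(x)+z$ with $\|z\|\le\sigma$, so even smoothness of every sample and bounded noise do not help.
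2. We determine, up to universal constants, the complexity for every budget of reused samples. The new part is the lower bound. The upper bound follows by tuning the hybrid estimator of [12].
3. We extend the lower bound to objectives with $q$ Lipschitz derivatives and obtain $\Omega(\epsilon^{-3-1/q})$. In particular, the single-query rate $\epsilon^{-3.5}$ for Lipschitz Hessians is optimal under MSS.

Section 2 states the oracle model. Section 3 gives the hard instance and the matching algorithm, and Section 4 analyzes them. Section 5 concludes. The lemmas are proved in the appendix.

## 2 PROBLEM FORMULATION

An *instance* consists of a differentiable function $F:\mathbb R^d\to\mathbb R$, a distribution of samples $z$, and a map $g(x,z)\in\mathbb R^d$. We use Euclidean norms for vectors and operator norms for higher derivatives. The assumptions are those of [1].

**Assumption 1.** $F(0)-\inf F\le\Delta$.

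**Assumption 2.** For all $x$, $\mathbb E\,g(x,z)=\nabla F(x)$ and $\mathbb E\|g(x,z)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (MSS).** For all $x,y$, $\mathbb E\|g(x,z)-g(y,z)\|^2\le L^2\|x-y\|^2$.

By Jensen's inequality, Assumptions 2 and 3 imply that $\nabla F$ is $L$-Lipschitz.

**Definition 1 (Algorithms).** An $(N,B,K)$-*algorithm* runs for $N$ rounds. In each round it submits between $1$ and $K$ points. The oracle then draws a fresh independent sample $z$ and returns $(F(x),g(x,z))$ for each submitted point $x$. A round with more than one point is a *reuse round*, and at most $B$ such rounds are allowed on any transcript. Finally, the algorithm outputs a point $\hat x$. All of its choices are arbitrary measurable functions of the previous answers and a private random seed.

Let $\mathcal N(B,K)$ be the least $N$ such that, in every dimension, some $(N,B,K)$-algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all instances satisfying Assumptions 1–3. The single-query complexity is $\mathcal N(0,1)$. We write

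$$
H=\frac{\Delta L}{\epsilon^2},\qquad S=\frac{\sigma}{\epsilon},\qquad \kappa_B=\min\big\{S,\ \max\{1,B/H\}\big\}.
$$

For small $\epsilon$, the previously known bounds are $HS\lesssim\mathcal N(0,1)\lesssim HS^2$.

## 3 PROPOSED CONSTRUCTION AND ALGORITHM

**The objective.** Fix a nondecreasing $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Constants that depend only on $h$ are called universal. The construction uses universal constants $M$, $r\ge2$ and $R_0\ge 1$, which are fixed in (12). Define

$$
\begin{aligned}
\psi(a)&=6\int_a^\infty h(v+3)h(5-v)\,dv, &\qquad \phi(a)&=M\int_{-\infty}^a h(v-3)h(7-v)\,dv,\\
\ell(a)&=a\,\big(1-h(a-2)h(8-a)\big), & \theta(a)&=a^2-\ell(a)^2 .
\end{aligned}
$$

The following properties are immediate.

- $0\le\psi\le48$ and $\psi'\le0$. Moreover, $\psi'=-6$ on $[-2,4]$ and $\psi=0$ on $[5,\infty)$.
- $0\le\phi\le4M$ and $0\le\phi'\le M$. Moreover, $\phi=0$ on $(-\infty,3]$, $\phi'=M$ on $[4,6]$, and $\phi'=0$ outside $(3,7)$.
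- $|\ell(a)|\le|a|$, and $\ell=0$ on $[3,7]$. Moreover, $0\le\theta(a)\le a^2$, and $\theta=0$ outside $(2,8)$.

Let $U=(u_1,\dots,u_T)$ be orthonormal vectors in $\mathbb R^d$. Write $x_t=\langle u_t,x\rangle$ and $R=R_0\sqrt T$, and set

$$
\begin{aligned}
G(x)&=\sum_{t=1}^T G_t(x), &\qquad G_t(x)&=\psi(x_t)\,h\Big(1-\sum_{s<t}h(6-x_s)^2\Big),\\
\rho(x)&=\|x\|^2-\sum_{t=1}^T\theta(x_t), & J(x)&=h\big(2-\rho(x)/r^2\big).
\end{aligned}
$$

With $\Xi(x)=h(2-\|x\|^2/R^2)$, the hard objective is

$$
F(x)=\tfrac12\|x\|^2+\Xi(x)E(x),\qquad E(x)=J(x)G(x)-\sum_{t=1}^T\phi(x_t). \tag{1}
$$

The terms $\phi(x_t)$ reward completed links, but they are flat in every undiscovered direction. The only term that points toward a new direction is $G$, which pushes the first incomplete coordinate forward. The factor $J$ switches this push off when $x$ is far from the span of $U$. Since $G$ is bounded independently of $T$, it can be switched off over a constant distance without harming smoothness. The factor $\Xi$ makes very large queries uninformative.

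**The oracle.** Formula (1) has the form $F(x)=\Phi(\|x\|^2,x_1,\dots,x_T)$ with $\Phi$ independent of $U$. Hence

$$
\nabla F(x)=a_0(x)\,x+\sum_{t=1}^Ta_t(x)\,u_t,
$$

where $a_0$ is twice the derivative of $\Phi$ in its first argument and, for $t\ge1$,

$$
a_t=\Xi\,\Big[J\,\partial_tG+r^{-2}h'(2-\rho/r^2)\,\theta'(x_t)\,G-\phi'(x_t)\Big]. \tag{2}
$$

Here $\partial_t$ is the derivative along $u_t$. Define

$$
\gamma_t(x)=h\Big(1-\sum_{s>t}h(x_s-1)^2\Big),\qquad V(x)=\sum_{t=1}^T\gamma_t(x)a_t(x)u_t .
$$

For $p\in(0,1]$ and $\nu>0$, a sample is a pair $z=(b,\zeta)$ of independent variables $b\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathsf N(0,\nu^2I/d)$. The stochastic gradient is

$$
g(x,z)=\nabla F(x)+\Big(\frac bp-1\Big)V(x)+\frac{b}{\sqrt p}\,\zeta. \tag{3}
$$

The single-query bound uses $p=1$, for which $g(x,z)=\nabla F(x)+\zeta$. The middle term is the smoothed Bernoulli masking of [1]. We need it only for large reuse budgets.

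**The algorithm.** For the upper bounds we combine the hybrid estimator of [12] (see also [5]) with normalized steps as in [4]. Its two batches separate the two kinds of rounds.

> **Algorithm 1. Hybrid stochastic gradient method with reuse budget $B$**
>
> 1. Set $\alpha=\epsilon/(2L)$, $I=\lceil8H\rceil$, $j=\max\{1,\lfloor\min\{S,B/(8I)\}\rfloor\}$ and $\beta=1/j$.
> 2. Set $x^0=0$, and let $v^0$ be the average of $\lceil16S^2\rceil$ single queries at $x^0$.
> 3. For $k=0,\dots,I-1$:
>    - Set $x^{k+1}=x^k-\alpha v^k/\|v^k\|$, with the convention $0/0=0$.
>    - Let $\bar g$ be the average of $\lceil32S^2/j\rceil$ single queries at $x^{k+1}$.
>    - If $j\ge2$, let $\bar\delta$ be the average of $g(x^{k+1},z)-g(x^k,z)$ over $8j$ reuse rounds. Otherwise set $\bar\delta=0$.
>    - Set $v^{k+1}=\beta\bar g+(1-\beta)(v^k+\bar\delta)$.
> 4. Output a uniformly random element of $(x^0,\dots,x^{I-1})$.

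For $B=0$ this is normalized minibatch SGD.

## 4 COMPLEXITY ANALYSIS

Subsection 4.1 collects three general facts. Subsection 4.2 applies them to the construction.

### 4.1 Preliminary Lemmas

**Lemma 1** ([2, Lemma 2.2]). If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $e$ is a fixed unit vector, then $\Pr(\langle u,e\rangle\ge\eta)\le e^{-D\eta^2/2}$ for $0\le\eta<1$.

The next lemma limits what one noisy observation and a few exact measurements reveal about a direction.

**Lemma 2.** Let $u$ be uniform on the unit sphere of $\mathbb R^D$, where $D\ge4$. Let $y=u+\tau\xi$, where $\tau>0$ and $\xi\sim\mathsf N(0,I)$ is independent of $u$. A randomized procedure sees $y$ and then adaptively chooses at most $k$ vectors, observing the exact inner product of each with $u$. Let $P_Y$ be the orthogonal projection onto the span $Y$ of $y$ and these vectors. Then

$$
\mathbb E\|P_Yu\|^2\le\frac{1+\tau^{-2}}{D-3}+\frac{k}{D-1}.
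$$

Call a function on $\mathbb R^d$ *tame* if, for each $k\ge0$, its $k$th derivative is bounded by a constant that does not depend on $d$, $T$, $U$ or any coordinate index.

**Lemma 3.** In orthonormal coordinates, let $Q(x)=\sum_{i=1}^d\ell_i(x_i)^2$, where each $\ell_i(a)$ is one of $0$, $a$, $\ell(a)$, $h(6-a)$ and $h(a-1)$. Then $\|\nabla Q\|\le C_0\sqrt Q$ for a universal constant $C_0$. Moreover, $\chi(Q)$ is tame for every fixed $C^\infty$ function $\chi$ that vanishes on some half-line $[c,\infty)$.

### 4.2 Main Results

Lemmas 4–6 describe the hard instance, and Lemma 7 analyzes Algorithm 1.

**Lemma 4.** There are universal constants $A\ge1$ and $A_2,A_3,\dots$, with $A_2\le A$, such that:

1. $F(0)-\inf F\le AT$, and $\|\nabla^kF\|\le A_k$ for every $k\ge2$;
2. $|a_t|\le A$ for every $t\ge1$;
3. the oracle (3) is unbiased and satisfies

$$
\mathbb E\|g(x,z)-\nabla F(x)\|^2\le\frac{A^2}p+\nu^2,\qquad
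\mathbb E\|g(x,z)-g(y,z)\|^2\le\frac{2A^2}p\|x-y\|^2 .
$$

**Lemma 5.** If $\|\nabla F(x)\|\le1$, then $\|x\|<R$ and $x_t>6$ for all $t\le T$.

Let $(F^t,g^t)$ be the *truncated instance*, built from $u_1,\dots,u_t$ alone with the same $M,r,R,p,\nu$. Let $P_t$ be the projection onto the orthogonal complement of $u_1,\dots,u_{t-1}$. We say that $x$ is *$t$-aligned* if $|x_t|>\|P_tx\|/r$.

**Lemma 6.** Let $t<T$.

1. Suppose that either $\|x\|>2R$, or $x$ is not $t$-aligned and $x_s\le1$ for all $s>t$. Then $F(x)=F^t(x)$ and $g(x,z)=g^t(x,z)$ for every $z$.
2. For every $x$,
$$
g^t(x,z)=w+\frac bp\big(a\,u_t+\sqrt p\,\zeta\big), \tag{4}
$$
where $|a|\le A$. The quantities $F^t(x)$, $a$ and $w$ are functions of $(x,u_1,\dots,u_{t-1},\langle u_t,x\rangle,b)$ only.

**Lemma 7.** Let $H,S\ge1$. Under Assumptions 1–3, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ in $O(S^2+HS^2/\kappa_B)$ rounds. At most $B$ of these are reuse rounds, each with two points.

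These lemmas yield a lower bound for the unscaled instance.

**Proposition 1.** Let $T\ge2$, $m=\lfloor p\nu^2/(96r^2A^2)\rfloor\ge1$ and $n=\lceil m/p\rceil$. Suppose that

$$
N\le\frac{Tm}{48p},\qquad p\min\{B,N\}\le\frac T{24}, \tag{5}
$$

$$
d\ge\max\big\{2T+6,\ \ 192r^2nK,\ \ 16R^2\log\big(8(N+1)KT\big)\big\}. \tag{6}
$$

If $U$ is a uniformly random orthonormal system, then every $(N,B,K)$-algorithm run on $(F,g)$ satisfies $\Pr(\|\nabla F(\hat x)\|>1)\ge5/8$.

*Proof.* We compare the real run with an *auxiliary run* that uses the same $U$, seed and samples. The auxiliary run keeps a stage counter $t$, initially $1$. Call a round *active* if its sample has $b=1$. Each round is handled as follows.

- If a submitted point is $t$-aligned, stage $t$ ends by **alignment**. The round is passed, unanswered, to stage $t+1$. Its sample has not yet been used.
- Otherwise the round is answered by $(F^t,g^t)$. If it was an active reuse round, the stage then ends by **reuse**. If not, the stage ends by **exhaustion** in case it has now answered $m$ active rounds or $n$ rounds in total.

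The counter increases by one whenever a stage ends. The run stops when the counter reaches $T$ or the algorithm produces its output. Everything that happens up to the end of stage $t$ is determined by $u_1,\dots,u_t$, the seed and the samples.

*Step 1: a stage ends by alignment with probability at most $1/24$.* Condition on reaching stage $t<T$, on $u_1,\dots,u_{t-1}$, on the seed, and on the samples used so far. Then $u=u_t$ is uniform on the unit sphere of the range $W$ of $P_t$, and the unused samples are fresh. By (6), the dimension $D$ of $W$ satisfies $D-3\ge d/2$.

We simulate the stage by a procedure of the type in Lemma 2. Put

$$
\tau^2=\frac{p\nu^2}{dA^2m},\qquad y=u+\tau\xi,\qquad \xi\sim\mathsf N(0,P_t).
$$

The procedure draws independent vectors $w_1,\dots,w_m\sim\mathsf N(0,m\tau^2P_t)$ and forms $y_i=y+w_i-\frac1m\sum_{k=1}^mw_k$. Given $u$, the $y_i$ are jointly Gaussian with mean $u$, covariance $m\tau^2P_t$ and zero cross-covariance. They are therefore independent given $u$.

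For each submitted point $x$, the procedure measures $\langle u,P_tx\rangle=x_t$. This decides whether $x$ is $t$-aligned. If no point is aligned, the procedure draws $b$ itself and continues in one of three ways.

- If $b=0$, it computes the answer by Lemma 6(2).
- If $b=1$ and the round is a reuse round, it stops, since the stage ends by reuse.
- If this is the $i$th active single-point round, then $i\le m$, and by (4) it remains to generate $au+\sqrt p\,\zeta$. The procedure uses $ay_i$ plus an independent centered Gaussian vector with covariance $(p\nu^2/d)I-a^2m\tau^2P_t$. This matrix is positive semidefinite because $|a|\le A$.

In the last case, given $u$ and the preceding transcript, the generated vector has law $\mathsf N(au,p\nu^2I/d)$, as required. Thus the simulation reproduces the joint law of $u$ and the points examined during the stage. It makes at most $nK$ measurements.

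If a point $x$ is $t$-aligned, then $P_tx\in Y$ implies $\|P_Yu\|>1/r$. Lemma 2 gives

$$
\mathbb E\|P_Yu\|^2\le\frac{2(1+\tau^{-2})+2nK}{d}\le\frac{2A^2m}{p\nu^2}+\frac{4nK}d\le\frac1{24r^2}.
$$

The claim follows from Markov's inequality.

*Step 2: the counter reaches $T$ with probability at most $1/4$.* By Step 1, the expected number of stages ending by alignment is at most $T/24$. The bit $b$ of a round is drawn after the points are chosen, so the expected number ending by reuse is at most $p\min\{B,N\}$. The expected number of active rounds is at most $pN$, so the expected number of stages ending by exhaustion is at most $pN/m+N/n\le2pN/m$.

By (5), these three expectations add up to at most $T/8$. Reaching stage $T$ requires $T-1\ge T/2$ endings, and Markov's inequality applies.

*Step 3: later directions are not guessed.* Consider a query point or the output $x$ of the auxiliary run, and let $t$ be the stage in which it is first produced. Call $x$ *exceptional* if $\|x\|\le2R$ and $x_s>1$ for some $s>t$.

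Fix $t$. The event that the point is first produced in stage $t$, and the point itself on that event, are determined by $u_1,\dots,u_t$, the seed and the samples. Given these, each $u_s$ with $s>t$ is uniform on the unit sphere of a space of dimension at least $d/2$. There are at most $(N+1)K$ points. By Lemma 1 and (6), the probability that any of them is exceptional is at most

$$
(N+1)KT\,e^{-d/(16R^2)}\le\tfrac18 .
$$

*Step 4: conclusion.* With probability at least $5/8$, the counter stays below $T$ and no point is exceptional. On this event, every point answered in a stage $t$ satisfies the hypothesis of Lemma 6(1). By induction over the rounds, the real and auxiliary runs coincide. The output is produced in a stage $t<T$ and is not exceptional, so $\|\hat x\|>2R$ or $\hat x_T\le1$. Lemma 5 gives $\|\nabla F(\hat x)\|>1$. ∎

We can now settle the single-query problem. The statement also allows a small reuse budget.

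**Theorem 1.** There are universal constants $c,C>0$ with the following property. Let $H,S\ge C$, $K\ge1$, $B\le cH$ and $d\ge C\big(KS^2+H\log(KHS)\big)$. For every $(N,B,K)$-algorithm on $\mathbb R^d$ with

$$
N\le c\,\frac{\Delta L\sigma^2}{\epsilon^4},
$$

there is an instance satisfying Assumptions 1–3 on which $\mathbb E\|\nabla F(\hat x)\|>\epsilon$. Its oracle is $g(x,z)=\nabla F(x)+z$. The noise may be taken to be either isotropic Gaussian or bounded by $\|z\|\le\sigma$. In particular,

$$
\mathcal N(0,1)=\Theta\big(\Delta L\sigma^2\epsilon^{-4}\big).
$$

*Proof.* We first rescale for a general $p$, since Theorem 2 uses the same calculation. Put $C_1=\sqrt{768}\,rA$ and suppose that

$$
S\sqrt p\ge C_1,\qquad H\sqrt p\ge12A^2. \tag{7}
$$

Choose

$$
\nu^2=\frac{S^2}8,\qquad \lambda=\frac{3A\epsilon}{L\sqrt p},\qquad T=\Big\lfloor\frac{H\sqrt p}{6A^2}\Big\rfloor,
$$

and define

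$$
\tilde F(x)=2\epsilon\lambda\,F(x/\lambda),\qquad \tilde g(x,z)=2\epsilon\,g(x/\lambda,z). \tag{8}
$$

By Lemma 4, the initial gap of this instance is at most $2\epsilon\lambda AT\le\Delta$. Its variance is at most $4\epsilon^2(A^2/p+\nu^2)\le8\epsilon^2\nu^2=\sigma^2$. Its squared MSS constant is at most $(2\epsilon/\lambda)^2\cdot2A^2/p\le L^2$. Hence Assumptions 1–3 hold.

By (7), we have $T\ge2$, $T\ge H\sqrt p/(12A^2)$ and $m=\lfloor pS^2/C_1^2\rfloor\ge\max\{1,\,pS^2/(2C_1^2)\}$. Therefore

$$
\frac{Tm}{48p}\ge c_2HS^2\sqrt p,\qquad \frac T{24}\ge c_1H\sqrt p, \tag{9}
$$

where $c_1=1/(288A^2)$ and $c_2=1/(1152A^2C_1^2)$. We also have $T\le H$ and $n\le S^2$. For $N\le HS^2$ and $C$ large, the stated dimension therefore satisfies (6).

An algorithm for (8) becomes an algorithm for $(F,g)$ after rescaling its points and answers. So whenever (5) holds, Proposition 1 gives

$$
\Pr\big(\|\nabla\tilde F(\hat x)\|>2\epsilon\big)\ge\tfrac58. \tag{10}
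$$

By averaging, (10) holds for some fixed $U$.

Now take $p=1$ and $c\le\min\{c_1,c_2\}$. Then (7) holds for $C$ large, and (9) implies (5). The oracle is $\nabla\tilde F(x)+2\epsilon\zeta$, and (10) proves the Gaussian case.

For bounded noise, replace $2\epsilon\zeta$ by $0$ whenever its norm exceeds $\sigma$. The noise remains symmetric, so Assumptions 1–3 still hold. In each round the replacement occurs with probability $\Pr(\chi_d^2>2d)\le(2/e)^{d/2}\le e^{-d/7}$, by the Chernoff bound. By (6), it occurs in some round with probability at most $1/8$. The probability in (10) thus remains at least $1/2$, and $\mathbb E\|\nabla\tilde F(\hat x)\|>\epsilon$.

The upper bound on $\mathcal N(0,1)$ is Lemma 7 with $B=0$. ∎

**Remark 1.** The oracle in Theorem 1 is the gradient of the loss $f(x,z)=F(x)+\langle z,x\rangle$, which is $L$-smooth for every $z$. On such an instance, one reuse round returns $\nabla F(x)-\nabla F(0)$ exactly. After estimating $\nabla F(0)$ once, an algorithm with reuse therefore needs only $O(S^2+H)=O(\epsilon^{-2})$ rounds. For additive noise, forbidding the second query raises the complexity from at most order $\epsilon^{-2}$ to order $\epsilon^{-4}$.

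**Remark 2.** For fixed $\Delta,L,\sigma,K$, the required dimension is $O(\epsilon^{-2}\log(1/\epsilon))$. A dimension of order at least $S^2$ is necessary in this oracle model. Indeed, exact values give the gradient to any accuracy in $d+1$ rounds by finite differences, so $O(dH)$ rounds always suffice.

The next theorem covers every reuse budget.

**Theorem 2.** There is a universal constant $C$ such that, if $S\ge C$ and $H\ge CS$, then for all $B\ge0$ and $K\ge2$,

$$
\mathcal N(B,K)=\Theta\Big(\frac{HS^2}{\kappa_B}\Big)=
\begin{cases}
\Theta\big(\Delta L\sigma^2/\epsilon^4\big), & B\le\Delta L/\epsilon^2,\\[2pt]
\Theta\big(\Delta^2L^2\sigma^2/(B\epsilon^6)\big), & \Delta L/\epsilon^2\le B\le\Delta L\sigma/\epsilon^3,\\[2pt]
\Theta\big(\Delta L\sigma/\epsilon^3\big), & B\ge\Delta L\sigma/\epsilon^3.
\end{cases}
$$

The implied constants are universal. In particular, they do not depend on $K$.

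*Proof.* Since $\kappa_B\le S\le H$, we have $S^2\le HS^2/\kappa_B$. The upper bound therefore follows from Lemma 7.

For the lower bound, use the instance (8) in the dimension of Theorem 1, with

$$
\sqrt p=\max\big\{C_1/S,\ \min\{1,c_1H/B\}\big\},
$$

where $H/0=\infty$. For $C$ large, $p\le1$ and (7) holds. Also $\sqrt p\ge c_1/\kappa_B$.

Let $N\le c_2HS^2\sqrt p$. By (9), the first condition in (5) holds. For the second, there are two cases.

- If $\sqrt p=\min\{1,c_1H/B\}$, then $pB\le c_1H\sqrt p\le T/24$ by (9).
- If $\sqrt p=C_1/S$, then $m=1$, and the first condition in (5) gives $pN\le T/48$.

Thus (10) holds for some $U$, and the algorithm fails on that instance. Hence $\mathcal N(B,K)>c_1c_2HS^2/\kappa_B$. ∎

**Remark 3.** The last regime of Theorem 2 recovers the known result of [1, 7], while the lower bounds in the first two are new. They show that any method attaining the optimal rate $O(\Delta L\sigma\epsilon^{-3})$ needs a reuse budget of the same order as its total number of samples. For $p<1$, the map $g(\cdot,z)$ in (3) need not be a gradient field, which Assumptions 1–3 permit.

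Since Lemma 4 controls derivatives of all orders, the lower bound extends to smoother objectives.

**Corollary 1.** Fix an integer $q\ge1$ and positive numbers $L_1=L,L_2,\dots,L_q$, and put

$$
H_q=\frac{\Delta}{\epsilon}\min_{1\le j\le q}\Big(\frac{L_j}{\epsilon}\Big)^{1/j}.
$$

There are constants $c(q),C(q)>0$ such that the following holds when $H_q,S\ge C(q)$ and $d$ is sufficiently large. Every single-query algorithm with $N\le c(q)H_qS^2$ has $\mathbb E\|\nabla F(\hat x)\|>\epsilon$ on some instance satisfying Assumptions 1–3 in which the noise is additive and bounded, and $\nabla^jF$ is $L_j$-Lipschitz for all $j\le q$.

**Remark 4.** For small $\epsilon$, this bound has order $\Delta L_q^{1/q}\sigma^2\epsilon^{-3-1/q}$. For $q=2$ it matches the $\epsilon^{-3.5}$ rate of the single-query method in [4]. The rescaling is that of [3]. The new point is that the bound holds under MSS, where two-point methods achieve $\epsilon^{-3}$.

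## 5 Conclusion

With one query per sample, mean-squared smoothness does not improve the worst-case complexity of finding stationary points, and SGD is optimal. The gain from variance reduction is determined by the number of reused samples, and a hybrid estimator attains the best possible gain for every budget. Two questions remain: whether the intermediate regime of Theorem 2 persists when every sample loss is smooth, and what the single-query complexity is in low dimension.

## Appendix

### A. Proof of Lemma 2

The claim is trivial if $k\ge D-1$, so assume $k<D-1$. Fix the private randomness of the procedure, and let $e_0=y/\|y\|$.

Given $y$, the density of $u$ on the sphere is proportional to $\exp(\langle u,y\rangle/\tau^2)$. Hence, given $y$ and $\langle u,e_0\rangle$, the remainder $w_0=u-\langle u,e_0\rangle e_0$ is uniform on a sphere in $e_0^\perp$.

Apply Gram–Schmidt to the chosen vectors to obtain $e_1,\dots,e_k$. If a chosen vector adds no new direction, or if the procedure has stopped, add a new orthogonal direction by a fixed measurable rule. Then $e_i$ is determined by $y$ and $\langle u,e_0\rangle,\dots,\langle u,e_{i-1}\rangle$. Let $w_i$ be the component of $u$ orthogonal to $e_0,\dots,e_i$.

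Conditioning a uniform point of a sphere on one coordinate leaves its remaining component uniform on a sphere. By induction, given $y$ and $\langle u,e_0\rangle,\dots,\langle u,e_{i-1}\rangle$, the vector $w_{i-1}$ is uniform on a sphere in a space of dimension $D-i$. Therefore

$$
\mathbb E\|w_i\|^2=\Big(1-\frac1{D-i}\Big)\mathbb E\|w_{i-1}\|^2,
\qquad\text{and so}\qquad
\mathbb E\|w_k\|^2=\Big(1-\frac k{D-1}\Big)\mathbb E\|w_0\|^2 .
$$

It follows that

$$
\mathbb E\|P_Yu\|^2\le1-\mathbb E\|w_k\|^2\le\mathbb E\langle u,e_0\rangle^2+\frac k{D-1}.
$$

Finally, write $\xi=\xi_1u+\xi_\perp$ with $\xi_\perp\perp u$. The variables $\xi_1\sim\mathsf N(0,1)$ and $\|\xi_\perp\|^2\sim\chi^2_{D-1}$ are independent, and $\mathbb E\|\xi_\perp\|^{-2}=1/(D-3)$. Thus

$$
\mathbb E\langle u,e_0\rangle^2\le\mathbb E\frac{(1+\tau\xi_1)^2}{\tau^2\|\xi_\perp\|^2}=\frac{1+\tau^{-2}}{D-3}.\qquad∎
$$

### B. Proof of Lemma 3

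The five listed functions are Lipschitz, so

$$
\|\nabla Q\|^2=4\sum_i\ell_i(x_i)^2\ell_i'(x_i)^2\le C_0^2Q .
$$

Their squares have bounded derivatives of every order $k\ge2$. For such $k$, the tensor $\nabla^kQ$ is therefore diagonal with bounded entries $q_i$. For unit vectors $v^1,\dots,v^k$,

$$
\Big|\sum_iq_i\,v^1_i\cdots v^k_i\Big|\le\max_i|q_i|\sum_i|v^1_iv^2_i|\le\max_i|q_i|. \tag{11}
$$

Hence all derivatives of $Q$ are bounded on $\{Q\le c\}$, independently of the dimension. On this set the chain rule bounds all derivatives of $\chi(Q)$. Outside it, $\chi(Q)$ vanishes identically. ∎

### C. Proof of Lemma 4

*Choice of constants.* Each $G_t$ is tame, by Lemma 3 and the product rule. Moreover, $G_t$ and all its derivatives vanish at $x$ unless $x_t<5$ and $x_s>5$ for all $s<t$. At most one index $t$ has this property. Hence $G$ is tame and $0\le G\le48$. Let $\Gamma$ be a universal bound on $\|\nabla G\|$.

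Let $x_\perp$ be the component of $x$ orthogonal to $U$. Then $\rho=\|x_\perp\|^2+\sum_t\ell(x_t)^2$, which has the form in Lemma 3. Since $\nabla J$ vanishes unless $\rho\le2r^2$, we obtain $\|\nabla J\|\le\sqrt2\,C_0\|h'\|_\infty/r$. We fix

$$
M=\Gamma+8,\qquad r=\max\big\{\Gamma+2,\ 96\sqrt2\,C_0\|h'\|_\infty\big\},\qquad R_0=\max\big\{4M,\ \sqrt{192\|h'\|_\infty}\big\}. \tag{12}
$$

With this choice,

$$
\|\nabla(JG)\|\le\Gamma+\tfrac12,\qquad -4MT\le E\le48,\qquad \|\nabla E\|\le\Gamma+\tfrac12+M\sqrt T. \tag{13}
$$

*Part 1.* We have $F(0)\le48$ and $F\ge-4MT$, which bounds the gap.

The product $JG$ is tame. By (11), the derivatives of $\sum_t\phi(x_t)$ of each order $k\ge2$ are bounded. Thus $|E|=O(T)$, $\|\nabla E\|=O(\sqrt T)$, and $\|\nabla^kE\|=O_k(1)$ for $k\ge2$. Lemma 3 applied to $h(2-\|x\|^2)$, followed by rescaling, gives $\|\nabla^k\Xi\|=O_k(R^{-k})$. For $k\ge2$, the product rule and $R=R_0\sqrt T$ yield

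$$
\|\nabla^k(\Xi E)\|=O_k\big(R^{-k}T+R^{-(k-1)}\sqrt T+1\big)=O_k(1).
$$

*Part 2.* Every factor in (2) is tame. For $h'(2-\rho/r^2)$ this is another application of Lemma 3. Hence each $a_t$ with $t\ge1$ is tame, and in particular bounded. The same bound holds for the truncated instances, because it uses no property of $\Xi$ other than $0\le\Xi\le1$.

*Part 3.* Each $\gamma_t$ is tame by Lemma 3, and hence so is $\gamma_ta_t$. Given $x$, let $j$ be the largest index with $x_j>2$, or $j=0$ if there is none.

- If $t<j$, then $\gamma_t(x)=0$.
- If $t>j+1$, then $x_{t-1}\le2$ and $x_t\le2$. Hence $\theta'(x_t)=\phi'(x_t)=0$. Also $\partial_tG(x)=0$, because every $G_s$ with $s\ge t$ vanishes to all orders at $x$. So $a_t(x)=0$.

Thus $V(x)$ has at most two nonzero coefficients, and $V(x)-V(y)$ has at most four. After enlarging $A$, we conclude that $\|V\|\le A$ and that $V$ is $A$-Lipschitz.

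The two noise terms in (3) are centered and uncorrelated. Moreover, $\mathbb E(b/p-1)^2\le1/p$ and $\mathbb E\|b\zeta/\sqrt p\|^2=\nu^2$. This proves unbiasedness and the variance bound. The Gaussian term cancels in $g(x,z)-g(y,z)$, so

$$
\mathbb E\|g(x,z)-g(y,z)\|^2\le\Big(A_2^2+\frac{A^2}p\Big)\|x-y\|^2\le\frac{2A^2}p\|x-y\|^2.\qquad∎
$$

### D. Proof of Lemma 5

Suppose that $\|\nabla F(x)\|\le1$. We first show that both cutoffs equal $1$ near $x$. Differentiating (1) gives

$$
\nabla F(x)=\Big(1-\frac{2}{R^2}h'\big(2-\|x\|^2/R^2\big)E(x)\Big)x+\Xi(x)\nabla E(x).
$$

Since $h'\ge0$ and $E\le48$, the coefficient of $x$ is at least $1/2$ by (12). By (13),

$$
\|x\|\le2\big(\Gamma+\tfrac32+M\sqrt T\big)<4M\sqrt T\le R .
$$

Hence $\Xi=1$ near $x$. Consequently, the vector

$$
v:=x-\sum_t\phi'(x_t)u_t=\nabla F(x)-\nabla(JG)(x)
$$

satisfies $\|v\|\le\Gamma+3/2$. If $\ell(x_t)\ne0$, then $\phi'(x_t)=0$, and so $|\ell(x_t)|\le|x_t|=|v_t|$. Also $v_\perp=x_\perp$. Therefore $\rho(x)\le\|v\|^2<r^2$, and $J=1$ near $x$.

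No coordinate $x_t$ lies in $[4,6]$, since that would give $|v_t|\ge M-6=\Gamma+2$. Suppose that some coordinate is smaller than $4$, and let $j$ be the first such index. Then $x_s>6$ for all $s<j$, so $G=\psi(x_j)$ near $x$. It follows that

$$
\partial_jF(x)=x_j+\psi'(x_j)-\phi'(x_j)\le x_j+\psi'(x_j).
$$

If $x_j\le-2$, the right-hand side is at most $-2$ because $\psi'\le0$. If $-2<x_j<4$, it equals $x_j-6<-2$. Both cases contradict $\|\nabla F(x)\|\le1$. ∎

### E. Proof of Lemma 6

*Part 1.* If $\|x\|>2R$, then $\Xi$ vanishes near $x$. Both instances then return the value $\|x\|^2/2$ and the vector $x+b\zeta/\sqrt p$.

In the other case, $x_s\le1$ for all $s>t$. The functions $\theta$ and $\phi$ vanish near each such $x_s$. Every $G_s$ with $s\ge t+2$ vanishes near $x$, because $x_{t+1}<5$. The only remaining term of (1) that is absent from $F^t$ is $\Xi JG_{t+1}$.

- If $x_t\le5$, then $G_{t+1}$ vanishes to all orders at $x$.
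- If $x_t>5$, then $\|P_tx\|\ge rx_t$, because $x$ is not $t$-aligned. Using $\theta(a)\le a^2$ and $r\ge2$, we get
$$
\rho(x)\ge\|x\|^2-\sum_{s\le t}x_s^2=\|P_tx\|^2-x_t^2\ge25(r^2-1)>2r^2 .
$$
So $J$ vanishes to all orders at $x$.

In both cases, $\Phi$ and its first partial derivatives agree with those of the truncated formula at $(\|x\|^2,x_1,\dots,x_T)$. Thus the values and the coefficients $a_0,\dots,a_t$ agree, and $a_s=0$ for $s>t$. The masks $\gamma_1,\dots,\gamma_t$ also agree, since $h(x_s-1)=0$ for $s>t$. Hence $g(x,z)=g^t(x,z)$.

*Part 2.* In the truncated instance $\gamma_t=1$, so (3) reads

$$
g^t(x,z)=a_0x+\sum_{s<t}\Big(1+\Big(\frac bp-1\Big)\gamma_s\Big)a_su_s+\frac bp\big(a_tu_t+\sqrt p\,\zeta\big).
$$

The value $F^t(x)$ and all the $a_s$ and $\gamma_s$ in this formula are functions of $\|x\|^2,x_1,\dots,x_t$. The bound $|a_t|\le A$ was shown in Appendix C. ∎

### F. Proof of Lemma 7

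This is the usual analysis of recursive estimators [5, 12] with normalized steps [4]. Let $e^k=v^k-\nabla F(x^k)$. We show by induction that $\mathbb E\|e^k\|^2\le\epsilon^2/16$. For $k=0$ this follows from Assumption 2.

The errors of the two fresh batches are conditionally independent and centered. Each sampled difference has variance at most $L^2\alpha^2=\epsilon^2/4$. Hence

$$
\begin{aligned}
\mathbb E\|e^{k+1}\|^2&\le(1-\beta)^2\Big(\mathbb E\|e^k\|^2+\frac{\epsilon^2}{32j}\Big)+\beta^2\,\frac{j\epsilon^2}{32}\\
&\le(1-\beta)\frac{\epsilon^2}{16}+\beta\frac{\epsilon^2}{32}+\beta\frac{\epsilon^2}{32}=\frac{\epsilon^2}{16}.
\end{aligned}
$$

This also holds for $j=1$, where $1-\beta=0$.

Next, $\langle\nabla F(x^k),v^k/\|v^k\|\rangle\ge\|v^k\|-\|e^k\|\ge\|\nabla F(x^k)\|-2\|e^k\|$. By smoothness,

$$
F(x^{k+1})\le F(x^k)-\alpha\|\nabla F(x^k)\|+2\alpha\|e^k\|+\tfrac12L\alpha^2 .
$$

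Summing over $k$ and taking expectations gives

$$
\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\alpha I}+\frac\epsilon2+\frac{L\alpha}2\le\epsilon .
$$

If $j=1$, there are no reuse rounds. If $j\ge2$, there are $8jI\le B$ of them. Since $j\le S$, the total number of rounds is $O(S^2+I(j+S^2/j))=O(S^2+HS^2/j)$. Finally, $I\le9H$ implies $j\ge\kappa_B/144$. ∎

### G. Proof of Corollary 1

Use (8) with $p=1$, $\nu^2=S^2/8$, and

$$
\lambda=\max_{j\le q}\Big(\frac{2A_{j+1}\epsilon}{L_j}\Big)^{1/j},\qquad T=\Big\lfloor\frac{\Delta}{2A\epsilon\lambda}\Big\rfloor .
$$

By Lemma 4, $\|\nabla^{j+1}\tilde F\|\le2\epsilon\lambda^{-j}A_{j+1}\le L_j$ for all $j\le q$, and the initial gap is at most $\Delta$. The noise is additive with variance $\sigma^2/2$, so Assumptions 2 and 3 hold.

For $C(q)$ large, we have $T\ge2$, $T=\Omega_q(H_q)$ and $m=\Omega(S^2)$. Proposition 1 with $B=0$ and $K=1$ then gives (10) for $N\le c(q)H_qS^2$, in any dimension satisfying (6). Fixing $U$ and truncating the noise as in the proof of Theorem 1 completes the argument. ∎
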